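# Kernel Shape and Retrieval Phase Transitions at the Support Threshold of Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a Dense Associative Memory with a compactly supported kernel does at its support threshold, the exponential load at which random patterns begin to enter the support. We consider equilibrium at fixed positive temperature as the dimension grows, with independent uniform patterns on the sphere and monotone kernels with a power-law edge. In the window of loads where the crosstalk is of order one, we prove that a retrieval phase exists if and only if the ratio of the kernel to the geometric entropy cost somewhere exceeds its value at the edge. The biweight kernel satisfies this criterion and has an explicit first-order critical line. The Epanechnikov (LSR) kernel does not: at the threshold it has no retrieval phase at any positive temperature. As the load rises to the threshold, LSR undergoes infinitely many first-order transitions, and the number of patterns in a thermal state diverges as the inverse square root of the distance to the threshold. Among rectified-power kernels LSR is marginal. For powers below one this number diverges as the inverse distance, and for powers above one it stays bounded.

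## 1. Introduction

An associative memory encodes patterns as minima of an energy and recalls them by relaxation. The pairwise network of Hopfield (1982) holds a number of patterns proportional to the number of neurons $N$. Dense Associative Memories (DAMs) use steeper interactions (Krotov & Hopfield, 2016) and can hold $M=e^{\alpha N}$ patterns (Demircigil et al., 2017; Ramsauer et al., 2021). Lucibello & Mézard (2024) computed the zero-temperature capacity of the log-sum-exp (LSE) energy.

Hoover et al. (2025) replaced the Gaussian kernel of LSE by the compactly supported Epanechnikov kernel. The resulting log-sum-ReLU (LSR) energy stores patterns exactly and has additional minima where supports overlap. Balasubramanian & Shi (2026) determined its zero-temperature capacity on the sphere: a typical pattern is retained until other patterns enter its support.

Petrova, Polyachenko & State (2026a) studied LSR at finite temperature by setting the energy of one basin against a kernel-independent geometric entropy. They identified a support threshold, and predicted retrieval at every temperature below it and a critical line above it. Petrova (2026) reported simulations and mentioned mixture states as one possible form of non-retrieval. Petrova et al. (2026b) then revised the LSE boundary using the exact spherical tails. They left compact support open, expecting LSR retrieval to be lost to a few well-aligned patterns.

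We ask whether retrieval survives *at* the support threshold, and whether the answer depends on the kernel beyond its support. The random-energy analysis of kernel sums (Lucibello & Mézard, 2024; Biroli & Mézard, 2024) does not decide this, because it compares exponential orders. At the threshold, the signal competes with polynomially many patterns lying within $O(1/N)$ of the edge of the support. Retrieval then becomes a question of whether a large kernel sum arises from one large term or from many small ones. This alternative is familiar from large deviations with heavy tails (Nagaev, 1969) and from condensation in mass transport models (Evans et al., 2006). Here it must be decided for a quenched Gibbs measure.

Our main contributions, all for equilibrium at fixed $T>0$ and $N\to\infty$, are: (i) a necessary and sufficient condition on the kernel for a retrieval phase in the threshold window, together with the critical line; (ii) a proof that LSR has no retrieval phase at the threshold, and that in the window its free-energy profile has no retrieval minimum; and (iii) the growth law for the number of active patterns as the threshold is approached, for all rectified-power kernels.

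**Paper outline.** Section 2 defines the models. Section 3 introduces the threshold window and states four bounds on the partition function. Section 4 proves the main results and assembles the phase diagrams. Section 5 concludes. The four bounds are derived in Appendices A and B.

## 2. Dense Associative Memory with compact support

This section fixes the class of energies and our conventions for limits.

We rescale states and patterns to the unit sphere of $\mathbb R^N$, with uniform probability measure $\sigma$. The patterns $\xi^1,\dots,\xi^M$ are independent with law $\sigma$, and the alignments are $\phi^\mu(x)=x\cdot\xi^\mu$. The load is $\alpha=\lim N^{-1}\ln M$.

Fix a sharpness $b>1$ and put $c=1-1/b$. A *kernel* is a continuous nondecreasing function $K:[-1,1]\to[0,1]$ that vanishes on $[-1,c]$ and satisfies
$$K(\phi)\sim\kappa(\phi-c)^p\qquad(\phi\downarrow c)$$
for some $\kappa,p>0$. The main examples are the rectified powers
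$$K_p(\phi)=[1-b(1-\phi)]_+^p=[b(\phi-c)]_+^p .$$
The case $p=1$ is LSR, and $p=2$ is the biweight kernel. A pattern is *active* at $x$ if $\phi^\mu(x)>c$.

The energy is
$$H(x)=-\frac Nb\ln S(x),\qquad S(x)=\sum_{\mu=1}^M K(\phi^\mu(x)).$$
For $K_1$ this is the energy of Petrova et al. (2026a) with its regularizing constant set to zero. With $\lambda=1/(bT)$, define
$$Z(A)=\int_A S^{\lambda N}\,d\sigma,\qquad G(A)=Z(A)/Z,$$
where $Z$ is the integral over the whole sphere. When $N^{-1}\ln Z$ converges in probability we call the limit $F$. The free energy density is then $-TF$.

A *thermal state* has a property if the $G$-measure of that property tends to one in probability. We write $X\gtrsim e^{NL}$ if $\mathbb P(X\ge e^{N(L-\varepsilon)})\to1$ for every $\varepsilon>0$. Markov's inequality gives a rule that we use throughout:
$$Z\gtrsim e^{NL}\ \text{ and }\ \limsup N^{-1}\ln\mathbb EZ(A)<L\quad\Longrightarrow\quad G(A)\to0\ \text{ in probability.}\tag{1}$$

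## 3. Statistical Mechanics at the Support Threshold

In this section we locate the loads at which signal and crosstalk are comparable, and describe the crosstalk there.

### 3.1 Geometric Entropy and the Threshold Window

Let $I(\phi)=-\frac12\ln(1-\phi^2)$ be minus the geometric entropy. A random alignment has density proportional to $e^{-(N-3)I(\phi)}$, so
$$P(\phi):=\mathbb P(x\cdot\xi\ge\phi)=e^{-NI(\phi)+o(N)},\qquad 0\le\phi<1.$$
The mean number of active patterns is $m=MP(c)$, and the support threshold is
$$\alpha_*=I(c).$$
This is the typical-pattern exponent of Balasubramanian & Shi (2026). Its Gaussian approximation is the threshold $c^2/2$ of Petrova et al. (2026a).

Put $a=I'(c)=c/(1-c^2)$. The entropy cost of moving inside the support is
$$w(\phi)=I(\phi)-I(c)>a(\phi-c),\qquad c<\phi<1.$$
The substitution $y=N(\phi-c)$ and dominated convergence give the mean density of active alignments and the mean crosstalk:
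$$n(\phi)=a_NNm\,e^{-(N-3)w(\phi)},\qquad \gamma_N:=\mathbb ES(x)\sim\frac{m\kappa\,\Gamma(p+1)}{(aN)^p},\tag{2}$$
where $a_N\to a$.

The *threshold window* is the regime $\gamma_N\to\gamma\in(0,\infty)$. It corresponds to $M\sim\text{const}\cdot\gamma N^{p+1/2}e^{\alpha_*N}$, so $\alpha=\alpha_*$ throughout the window.

At $\alpha=\alpha_*$, the largest alignment of a uniformly random state tends to $c$. Retrieval should therefore mean an alignment above this level.

**Definition.** At $\alpha=\alpha_*$, the network is in the *retrieval phase* if, for some $\eta>0$, a thermal state satisfies $\max_\mu\phi^\mu>c+\eta$. It is in the *non-retrieval phase* if, for every $\eta>0$, a thermal state satisfies $\max_\mu\phi^\mu\le c+\eta$.

No critical line can extend to $\alpha>\alpha_*$. Indeed, $\int S\,d\sigma=\gamma_N$, so for $\lambda N\ge1$ Jensen's inequality gives
$$Z\ge\gamma_N^{\lambda N}.\tag{3}$$
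With $t=2\lambda N/\gamma_N$, and using $e^{tK}-1\le K(e^t-1)$, we get
$$\mathbb E\int\Big(\frac{dG}{d\sigma}\Big)^2d\sigma\le\mathbb E\,(S/\gamma_N)^{2\lambda N}\le\mathbb E\,e^{t(S-\gamma_N)}\le e^{\gamma_N(e^t-1-t)}.$$
For $\alpha>\alpha_*$, the crosstalk $\gamma_N$ grows exponentially and the right side tends to one. Hence the total variation distance between $G$ and $\sigma$ tends to zero in probability.

### 3.2 Crosstalk and the Noise Floor

The ratio $K/w$ is the kernel weight gained per unit of entropy spent. We need its edge value and its supremum:
$$r=\lim_{\phi\downarrow c}\frac{K(\phi)}{w(\phi)}=\begin{cases}0,&p>1,\\ \kappa/a,&p=1,\\ \infty,&p<1,\end{cases}\qquad\qquad r^*=\sup_{c<\phi<1}\frac{K(\phi)}{w(\phi)}.$$

Let $p\ge1$ and work in the window, with the convention $1/0=\infty$. Appendix A shows that the crosstalk from the edge has the scaled cumulant function
$$\Lambda(\theta)=\frac{\gamma\theta}{1-r\theta},\qquad 0\le\theta<1/r.$$
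A signal $u\ge0$ added to this crosstalk will have weight $e^{N\Psi(u)}$, where
$$\Psi(u)=\min_{0<\theta<1/r}\Big[\lambda\ln\frac{\lambda}{e\theta}+\theta u+\Lambda(\theta)\Big].\tag{4}$$
The minimizer $\theta(u)$ is the unique solution of
$$\lambda=\theta u+\frac{\gamma\theta}{(1-r\theta)^2}.\tag{5}$$
It is strictly decreasing in $u$, is at most $\lambda/(u+\gamma)$, and increases strictly to $1/r$ as $\lambda\to\infty$.

Since $\Psi'(u)=\theta(u)$, the gain from the signal is
$$D(u):=\Psi(u)-\Psi(0)=\int_0^u\theta(v)\,dv\le\lambda\ln(1+u/\gamma).\tag{6}$$
The function $D$ is strictly concave, and hence strictly subadditive on $(0,\infty)$.

For $p>1$, equality holds in (6), and the crosstalk acts as a fixed floor $\gamma$. For $p=1$, the state can raise the crosstalk by recruiting patterns at the edge. The gain then obeys $D(u)<u/r$ for $u>0$, however low the temperature.

### 3.3 Bounds on the Partition Function

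Given $\eta\ge0$, call a pattern *prominent* at $x$ if $\phi^\mu(x)>c+\eta$. Let $B(x)$ be the contribution of all other patterns to $S(x)$. We use two settings.

- **Window.** Here $p\ge1$, $\gamma_N\to\gamma\in(0,\infty)$, $\delta=0$, and $\Psi$ is given by (4). The cutoff $\eta>0$ is *admissible*, meaning that $\theta(0)\sup_{(c,c+\eta]}K/w<1$. Every small $\eta$ is admissible, because $\theta(0)r<1$.
- **Below threshold.** Here $\alpha=\alpha_*-\delta\in(0,\alpha_*)$, $\eta=0$, $B=0$, and $\Psi(u)=\lambda\ln u$.

For a tuple of $k\ge0$ prominent alignments, put
$$\Phi(\phi_1,\dots,\phi_k)=\Psi\Big(\sum_iK(\phi_i)\Big)-\sum_i\big[\delta+w(\phi_i)\big].$$

**Lemma 1.** *In either setting, uniformly in $u\ge0$,*
$$\mathbb E(u+B)^{\lambda N}\le e^{N\Psi(u)+o(N)}.\tag{7}$$
*Let $\mathcal A$ be a fixed measurable set of finite unordered tuples, and let $A$ be the set of states whose prominent alignments form a tuple in $\mathcal A$. Then*
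$$\limsup N^{-1}\ln\mathbb EZ(A)\le\sup_{\mathcal A}\Phi.$$

**Lemma 2.** *In the window setting the following hold.*

*(a) For $u\ge0$ and deterministic sets $U=U_N$ with $\sigma(U)\ge e^{-CN}$,*
$$\sigma(U)^{-1}\int_U(u+B)^{\lambda N}d\sigma\gtrsim e^{N\Psi(u)}.$$

*(b) For every $\phi\in[c,1)$, we have $Z\gtrsim e^{N[\Psi(K(\phi))-w(\phi)]}$.*

**Lemma 3.** *Let $K$ be any kernel, $0<\alpha\le\alpha_*$, $\phi\in(c,1)$ and $\Delta=I(\phi)-\alpha$. Define $q\in(0,1)$ by $I(q)=2\lambda$, and put*
$$\Delta_0=ac\Big(\sqrt{2/(1+q)}-1\Big).$$
*If $k=1$, or if $k\ge2$ is an integer with $k\Delta<2\lambda$ and $\Delta<\Delta_0$, then*
$$Z\gtrsim e^{N[\lambda\ln(kK(\phi))-k\Delta]}.$$

**Lemma 4.** *Let $K$ be any kernel, $M\ge2$ and $s>0$. If $K\le s/2$ on an interval $J\subset(c,1]$, then*
$$\mathbb E\,G\big(S>s\text{ and }\phi^\mu\in J\text{ for some }\mu\big)\le\int_Jn(\phi)\,e^{2\lambda NK(\phi)/s}\,d\phi.$$

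## 4. Retrieval Transition

We now turn these bounds into phase boundaries, first at the threshold and then on the approach to it.

### 4.1 The Retrieval Criterion

For $p\ge1$, the net gain from aligning with one pattern is
$$V(\phi)=D(K(\phi))-w(\phi),\qquad V_*=\max_{c\le\phi<1}V(\phi)\ge0.$$

**Theorem 1.** *Let $K$ be a kernel and let $\gamma_N\to\gamma\in(0,\infty)$.*

*(a) If $r^*=r$, the network is in the non-retrieval phase at every $T>0$.*

*(b) If $r^*>r$, then $T_c(\gamma):=\sup\{T:V_*>0\}$ lies in $(0,\,r^*/(b\gamma)]$. The network is in the retrieval phase for $T<T_c$ and in the non-retrieval phase for $T>T_c$. For $p>1$,*
$$T_c(\gamma)=\frac1b\max_{c<\phi<1}\frac{\ln\big(1+K(\phi)/\gamma\big)}{I(\phi)-I(c)}.\tag{8}$$

*(c) The transition in (b) is first-order. We have $F=\Psi(0)$ above $T_c$ and $F=\Psi(0)+V_*$ on an interval just below $T_c$, and $F$ has a kink at $T_c$. On that interval, a thermal state has exactly one alignment above $c+\eta$, for a fixed $\eta>0$, and all others are at most $c+o(1)$.*

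*Proof.* The case $p<1$, where $r^*=r=\infty$, is settled in the proof of Theorem 2 without using the present theorem. Assume $p\ge1$, so that $r^*<\infty$.

*Step 1: the sign of $V$ decides the phase.* Subadditivity of $D$ gives
$$\Phi(\phi_1,\dots,\phi_k)\le\Psi(0)+\sum_iV(\phi_i),$$
while Lemma 2(b) gives $Z\gtrsim e^{N[\Psi(0)+V_*]}$.

Suppose that $V<0$ on $(c,1)$. For every small $\eta$, the maximum of $V$ on $[c+\eta,1)$ is negative. Lemma 1 and (1) exclude all states with a prominent pattern. We obtain non-retrieval and $F=\Psi(0)$.

Suppose instead that $V_*>0$. States without a prominent pattern have $\Phi=\Psi(0)$, so they are excluded. We obtain retrieval.

*Step 2: the sign of $V$.* If $r^*=r$, then $r>0$ and $D(K)<K/r\le w$ on $(c,1)$. This proves (a).

Let $r^*>r$. For each $\phi>c$, the gain $D(K(\phi))$ increases strictly to $K(\phi)/r$ as $\lambda\to\infty$. For some $\phi$ this limit exceeds $w(\phi)$. On the other hand, (6) gives $D(K)\le(\lambda r^*/\gamma)w$. Therefore
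$$\lambda_c:=\inf\{\lambda:V_*>0\}\in[\gamma/r^*,\infty).$$
By strict monotonicity, $V<0$ on $(c,1)$ for $\lambda<\lambda_c$, and $V_*>0$ for $\lambda>\lambda_c$. This proves (b), with (8) following from equality in (6).

*Step 3: the neighbourhood of the transition.* Restrict to $\lambda\in[\lambda_c,\lambda_c+1]$. Fix a small $\eta$ that is admissible at $\lambda_c+1$, and hence on the whole interval. On $(c,c+\eta]$ we have $V\le\theta(0)K-w<0$.

For $\lambda>\lambda_c$, the maximizers of $V$ therefore lie in a fixed compact subset of $[c+\eta,1)$. The function $V_*$ is continuous in $\lambda$ and vanishes at $\lambda_c$. Thus $V(\phi_c)=0$ at $\lambda=\lambda_c$ for some $\phi_c\ge c+\eta$. From (4),
$$\partial_\lambda D(u)=\ln\frac{\theta(0)}{\theta(u)}>0\qquad(u>0).$$
Hence $V_*\ge\text{const}\cdot(\lambda-\lambda_c)$, with a positive constant.

Let $\zeta>0$ be the minimum of $D(u)+D(v)-D(u+v)$ over $u,v\in[K(c+\eta),1]$ and our interval of $\lambda$. A tuple with $k\ge2$ entries satisfies
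$$\Phi-\Psi(0)\le\min\big\{kV_*-\zeta,\ \ \lambda\ln(1+k/\gamma)-k\,w(c+\eta)\big\}.$$
The second expression is below $-1$ for all $k$ larger than some $k_1$. For $\lambda$ close to $\lambda_c$ we have $k_1V_*<\zeta$. Lemma 1 then excludes $k\ge2$ and gives $F=\Psi(0)+V_*$. Since $\Psi(0)$ is smooth in $\lambda$, the function $F$ has a kink.

Finally, apply Lemma 1 with any cutoff $\eta'\in(0,\eta)$. By subadditivity, a tuple with an entry in $(c+\eta',c+\eta]$ has
$$\Phi\le F+\max_{[c+\eta',\,c+\eta]}V<F.$$
Such entries are excluded as well. ∎

### 4.2 Absence of an LSR Retrieval Transition

For LSR, $r=b/a$, and strict convexity of $I$ gives $K<rw$ on $(c,1)$. Theorem 1(a) therefore applies. The conclusion extends to every way of scaling $M$ at the threshold.

We also compute the free energy at fixed alignment with one target, in the spirit of Franz & Parisi (1995). A metastable retrieval branch would appear as a local minimum of this profile.

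**Theorem 2.** *Fix $T>0$.*

*(a) Suppose that $K<rw$ on $(c,1)$, as holds for LSR and for every kernel with $p<1$. For every sequence with $N^{-1}\ln M\to\alpha_*$, the network is in the non-retrieval phase.*

*(b) For LSR in the window,*
$$F=\lambda\Big[\ln(\gamma\tau^2)-1+\frac1\tau\Big],\qquad \tau=\frac{1+\sqrt{1+4r\lambda/\gamma}}2.$$
*For $\phi\in[0,1)$, the quantity $N^{-1}\ln Z(\{|\phi^1-\phi|\le\varepsilon\})$ tends in probability, as $N\to\infty$ and then $\varepsilon\to0$, to*
$$W(\phi)=\Psi(K(\phi))-I(\phi).$$
*The free-energy profile $-TW$ is strictly increasing on $[0,1)$.*

*Proof.* (a) The hypothesis forces $p\le1$. Apply Lemma 3 with $\phi=c+\lambda/(ak)$. As $k\to\infty$, we have $k\Delta\to\lambda$ and $kK(\phi)\to r\lambda$. The lemma applies for large $k$, and so
$$Z\gtrsim e^{NL}\quad\text{for every }L<\lambda\ln(r\lambda/e).\tag{9}$$
By passing to subsequences, we may assume that $\gamma_N\to\gamma\in[0,\infty]$.

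*Case $p<1$ or $\gamma=\infty$.* By (9) or (3), $Z\gtrsim e^{NL}$ for every $L$. Hence $G(S\le s)\le s^{\lambda N}/Z\to0$ for every fixed $s$. Take $s>\max\{2,\,2\lambda/w(c+\eta)\}$ and $J=(c+\eta,1]$. The bound in Lemma 4 is at most $e^{2\lambda N/s}MP(c+\eta)$, which tends to zero.

*Case $p=1$ and $0<\gamma<\infty$.* This is Theorem 1(a).

*Case $p=1$ and $\gamma=0$.* Let $d=\min_{[c+\eta,1)}(w-K/r)>0$, and fix $\theta<1/r$. Equation (A1), with cutoff $1-c$, gives $\mathbb Ee^{\theta NS}=e^{o(N)}$. Inequality (A2) and a union bound then give
$$\mathbb EZ\big(\max_\mu\phi^\mu>c+\eta\big)\le\Big(\frac{\lambda}{e\theta}\Big)^{\lambda N}e^{o(N)}\int_{c+\eta}^1n(\phi)e^{\theta NK(\phi)}d\phi\le e^{N[\lambda\ln\frac{\lambda}{e\theta}-d]+o(N)}.$$
For $\theta$ close to $1/r$, the rate is below $\lambda\ln(r\lambda/e)$. We conclude by (9) and (1).

(b) With $\tau=1/(1-r\theta(0))$, equation (5) becomes $\gamma\tau(\tau-1)=r\lambda$. Thus $\lambda/\theta(0)=\gamma\tau^2$ and $\Lambda(\theta(0))=\lambda/\tau$, which evaluates $F=\Psi(0)$.

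Condition on $\xi^1$. The cutoff $\eta=1-c$ is admissible, so $B$ can be taken to be the whole sum over the other $M-1$ patterns. On the band $|\phi^1-\phi|\le\varepsilon$,
$$K(\phi-\varepsilon)+B\le S\le K(\phi+\varepsilon)+B.$$
The band has measure $e^{-N[I(\phi)+O(\varepsilon)]+o(N)}$. Inequality (7) and Lemma 2(a) give the limit $W$.

On $(0,c)$ we have $W'=-I'<0$. On $(c,1)$ we have
$$W'(\phi)=b\,\theta(K(\phi))-I'(\phi)<b/r-a=0.\qquad∎$$

### 4.3 Approaching the Threshold from Below

We next describe how single-pattern retrieval disappears as $\delta=\alpha_*-\alpha$ decreases to zero. Take $K=K_p$. For real $k>0$, put
$$g(k)=\max_{c<\phi<1}\big[\lambda\ln(kK_p(\phi))-k\,w(\phi)\big].$$
The maximizer $\phi_k$ is the unique solution of
$$k\,I'(\phi)(\phi-c)=p\lambda.\tag{10}$$
For $k=p=1$, this is the single-basin alignment of Petrova et al. (2026a). Set
$$\delta_0=\infty,\qquad \delta_k=g(k+1)-g(k)\quad(k\ge1),\qquad k_0=1+\lceil\lambda/\Delta_0\rceil.$$
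Note that $k_0=2$ at all sufficiently high temperatures.

**Theorem 3.** *Let $K=K_p$, $T>0$ and $\alpha=\alpha_*-\delta\in(0,\alpha_*)$.*

*(a) Let $p\le1$. Then $\delta_k$ decreases strictly to zero. If $k=1$ or $k\ge k_0$, and $\delta_k<\delta<\delta_{k-1}$, a thermal state has exactly $k$ active patterns, each with alignment $\phi_k+o(1)$, and $F=g(k)-k\delta$. Thus infinitely many first-order transitions accumulate at $\alpha_*$. As $\delta\downarrow0$,*
$$k\sim\frac{(1-p)\lambda}{\delta}\quad(p<1),\qquad\qquad k\sim\frac\lambda c\sqrt{\frac{1+c^2}{2\delta}}\quad(p=1).$$

*(b) Let $p>1$. The number of active patterns in a thermal state is bounded by a constant depending only on $b$, $p$ and $T$. Above a temperature $T_0(b,p)$, it equals one at every load $\alpha\in(0,\alpha_*)$.*

*Proof.* (a) For fixed $k$, the function $\Phi$ is symmetric and strictly concave where it is finite on $[c,1)^k$. This holds because $K_p$ is concave there and $w$ is strictly convex. Also, $\Phi\to-\infty$ when an entry tends to one. Its unique maximum is therefore at $(\phi_k,\dots,\phi_k)$, with value $g(k)-k\delta$, and its supremum outside any neighbourhood of that point is smaller.

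By (10),
$$g'(k)=\frac\lambda k-w(\phi_k)=h(\phi_k),\qquad h(\phi):=\frac{I'(\phi)(\phi-c)}p-w(\phi).$$
Here $h(c)=0$ and
$$h'(\phi)=\frac{I''(\phi)(\phi-c)}p+\Big(\frac1p-1\Big)I'(\phi)>0\qquad(\phi>c).$$
Since $\phi_k$ decreases strictly to $c$, both $g'(k)$ and $\delta_k$ decrease strictly to zero. For $\delta_k<\delta<\delta_{k-1}$, the concave sequence $g(j)-j\delta$ has its unique maximum at $j=k$.

We now check that Lemma 3 applies at $\phi=\phi_k$. For $k=1$ there is nothing to check. For $k\ge k_0$,
$$\Delta=\delta+w(\phi_k)<g'(k-1)+w(\phi_{k-1})=\frac{\lambda}{k-1}.$$
Thus $k\Delta<2\lambda$ and $\Delta<\Delta_0$, so $Z\gtrsim e^{N[g(k)-k\delta]}$. Lemma 1 and (1) give the value of $F$ and the description of a thermal state.

Finally, $\phi_k-c\sim p\lambda/(ak)$. Expanding $h$ at $c$ gives
$$g'(k)\sim\frac{(1-p)\lambda}k\quad(p<1),\qquad g'(k)\sim\frac{I''(c)\lambda^2}{2a^2k^2}\quad(p=1).$$
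The growth laws follow from $g'(k+1)<\delta<g'(k-1)$ and $I''(c)/a^2=(1+c^2)/c^2$.

(b) Lemma 3 gives $Z\gtrsim e^{N[g(1)-\delta]}$, and this rate exceeds $L:=g(1)-\alpha_*$. Choose $s>0$ with $\lambda\ln s<L$, so that $G(S\le s)\to0$.

Since $r=0$, there is $\eta>0$ such that $K\le s/2$ and $2\lambda K/s\le w/2$ on $J=(c,c+\eta]$. For $N\ge6$, the bound in Lemma 4 is at most $a_NNm$, which tends to zero. Hence every active alignment of a thermal state exceeds $c+\eta$.

A tuple of $k$ such alignments has $\Phi\le\lambda\ln k-k\,w(c+\eta)$. This is below $L$ for all large $k$, so Lemma 1 bounds the number of active patterns. None of these choices depends on $\delta$.

For the last claim, write $K=\chi(w)$. Near zero, $\chi(v)$ is $v^p$ times a smooth positive function. It is therefore convex, and hence superadditive, on some interval $[0,v_0]$. Given a tuple, let $v=\sum_iw(\phi_i)$.

If $v\le v_0$, then
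$$\Phi+k\delta\le\lambda\ln\chi(v)-v\le g(1).$$
If $v>v_0$, then for all $\lambda<v_0$ below a constant depending only on $b$ and $p$,
$$\Phi+k\delta\le\lambda\ln(r^*v)-v\le\lambda\ln(r^*v_0)-v_0\le\lambda\ln\chi(v_0/2)-v_0/2\le g(1).$$
Every tuple with $k\ge2$ thus has $\Phi\le g(1)-2\delta$, and is excluded by Lemma 1 and (1). ∎

### 4.4 Phase Diagrams

The table summarizes the results for rectified powers, all of which have the same support and the same threshold.

| Kernel | Active patterns as $\delta\downarrow0$ | Threshold window | $\alpha>\alpha_*$ |
|---|---|---|---|
| $p<1$ | order $\delta^{-1}$ | no retrieval | $G$ asymptotically uniform |
| $p=1$ (LSR) | order $\delta^{-1/2}$ | no retrieval | $G$ asymptotically uniform |
| $p>1$ | bounded | retrieval for $T<T_c(\gamma)$ | $G$ asymptotically uniform |

For $p>1$, formula (8) shows that $T_c(\gamma)$ decreases in $\gamma$, diverges as $\gamma\to0$, and behaves as $r^*/(b\gamma)$ as $\gamma\to\infty$. A descending critical line, of the kind proposed for LSR by Petrova et al. (2026a), thus exists for these smoother kernels once the load is measured by $\gamma$.

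For a linear edge, the exponent alone does not decide the outcome. If $K'/I'$ is strictly decreasing on $(c,1)$, integration gives $K<rw$ and there is no retrieval. If $K'/I'$ initially increases, then $r^*>r$.

Consider, for example, the truncated Gaussian kernel $K\propto(e^{\beta\phi}-e^{\beta c})_+$. The logarithmic derivative of $K'/I'$ is $\beta-I''/I'$, and $I''/I'=1/\phi+2\phi/(1-\phi^2)$ is strictly increasing on $[1/2,1)$. For $b\ge2$, this kernel therefore has a retrieval phase in the window exactly when
$$\beta>\frac{1+c^2}{c(1-c^2)}.$$
At the value $b=3.41$ used by Petrova et al. (2026a), the threshold is $\alpha_*\approx0.346$ and the dividing value is $\beta\approx4.24$.

## 5. Conclusion

We have determined which monotone kernels with a power-law edge retain an equilibrium retrieval phase in the threshold window. The support fixes the position of the threshold, and the ratio $K/w$ decides what happens there. If this ratio is larger somewhere inside the support than at the edge, retrieval appears at low temperature through a first-order transition. Otherwise, many barely active patterns supply kernel weight at a lower entropy cost than one well-aligned pattern.

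LSR belongs to the second class because its kernel is linear while the entropy cost is strictly convex. Near the threshold, its thermal states gain patterns one at a time and their number diverges. Raising the kernel to any power greater than one bounds this number and produces a critical line.

Three caveats apply. First, these are equilibrium results. We do not estimate how long a local dynamics remains near a memory, so they do not contradict finite simulations started at a stored pattern. Second, we take $N\to\infty$ at fixed $T>0$ and prove no finite-size rates. Third, we have not determined the equilibrium for the steps $2\le k<k_0$ of Theorem 3, nor far below $T_c$, where several patterns may be prominent at once.

## Impact Statement

This work is mathematical and uses no data or experiments. It may inform the choice of kernels in memory and attention models that operate under noise. We foresee no societal consequences specific to it.

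## A. Derivation of the Upper Bounds

**The crosstalk cumulant.** Let $p\ge1$ and $\theta\sup_{(c,c+\eta]}K/w<1$. For a random alignment $\phi$ and any sequence $M$, we claim that
$$\frac MN\,\mathbb E\big[(e^{\theta NK(\phi)}-1)\mathbf 1_{\phi\le c+\eta}\big]=\gamma_N\Big(\frac{\theta}{1-r\theta}+o(1)\Big).\tag{A1}$$
By (2), the left side equals
$$(1+o(1))\frac{\gamma_Na^{p+1}}{\kappa\Gamma(p+1)}\int_0^{N\eta}e^{-(N-3)w(c+y/N)}\,N^{p-1}\big(e^{\theta NK(c+y/N)}-1\big)\,dy.$$
We have $e^z-1\le ze^z$, $K\le C(\phi-c)^p$ and $w\ge a(\phi-c)$. Together with the condition on $\theta$, these bound the integrand by $C'y^pe^{-\varepsilon y}$ for some $\varepsilon>0$ and all large $N$.

The pointwise limit of the integrand is $e^{-ay}(e^{\theta\kappa y}-1)$ if $p=1$, and $\theta\kappa y^pe^{-ay}$ if $p>1$. Dominated convergence gives (A1).

**Proof of Lemma 1.** Below threshold, (7) is an identity. In the window, independence and (A1) give
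$$N^{-1}\ln\mathbb Ee^{\theta NB}\to\Lambda(\theta),\qquad 0\le\theta\le\theta(0).$$
The convergence is uniform, because the functions are monotone and the limit is continuous. For $v\ge0$ and $\theta>0$,
$$v^{\lambda N}\le\Big(\frac{\lambda}{e\theta}\Big)^{\lambda N}e^{\theta Nv}.\tag{A2}$$
Taking $v=u+B$ and $\theta=\theta(u)\le\theta(0)$ proves (7).

For the second claim, fix $x$ by rotation invariance and choose the $k$ prominent patterns. The non-prominent contribution of the remaining patterns is stochastically at most $B$. Writing $\mathcal A_k$ for the ordered $k$-tuples belonging to $\mathcal A$, we get
$$\mathbb EZ(A)\le e^{o(N)}\sum_{k\ge0}\frac1{k!}\int_{\mathcal A_k}e^{N\Psi(\sum_iK(\phi_i))}\prod_{i=1}^kn(\phi_i)\,d\phi_i.$$
By (2),
$$n(\phi)\le\exp\big[N\varepsilon_N-N\delta-(N-3)w(\phi)\big],\qquad\varepsilon_N\to0.$$
For large $N$, each prominent pattern therefore contributes a factor at most $e^{-Nd}$, where $d=[\delta+w(c+\eta)]/2>0$. Also, $\Psi(\sum_iK(\phi_i))\le C+\lambda\ln k$ for $k\ge1$.

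Fix $L>0$. The terms with $k$ above a sufficiently large constant sum to at most $e^{-LN}$. Among the remaining terms, the tuples with $\sum_iw(\phi_i)$ above a sufficiently large constant also contribute at most $e^{-LN}$. On all other tuples the integrand is at most $e^{N\Phi+o(N)}$, uniformly, and each domain has volume at most one. Letting $L\to\infty$ completes the proof. ∎

**Proof of Lemma 4.** Let $S_\mu$, $Z_\mu$ and $G_\mu$ refer to the network with pattern $\mu$ removed. If $S>s$ and $\phi^\mu\in J$, then $S_\mu\ge s/2$, and so
$$S^{\lambda N}\le S_\mu^{\lambda N}e^{2\lambda NK(\phi^\mu)/s}.$$
Since $Z\ge Z_\mu>0$,
$$G(S>s,\ \phi^\mu\in J)\le\int\mathbf 1_{\phi^\mu\in J}\,e^{2\lambda NK(\phi^\mu)/s}\,dG_\mu.$$
The measure $G_\mu$ is independent of $\xi^\mu$. Taking expectations and summing over $\mu$ gives the result. ∎

## B. Derivation of the Lower Bounds

Both lower bounds use the second moment method and one geometric fact. If $x\cdot x'<q$, then $|x+x'|<\sqrt{2(1+q)}$. Projecting $\xi$ on $x+x'$ gives, for $\phi>0$,
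$$\mathbb P(x\cdot\xi\ge\phi,\ x'\cdot\xi\ge\phi)\le P\Big(\phi\sqrt{2/(1+q)}\Big),\tag{B1}$$
where $P$ vanishes on $[1,\infty)$.

**Proof of Lemma 2.**

*Step 1: truncation.* Fix $R>0$. Let $B_R$ be the contribution to $S$ from alignments in $(c,c+R/N]$, so that $B_R\le B$ for large $N$. For $\theta>0$, put
$$\psi(\phi)=(e^{\theta NK(\phi)}-1)\mathbf 1_{c<\phi\le c+R/N}.$$
The computation of (A1), restricted to $y\le R$, gives $(M/N)\mathbb E\psi\to\Lambda_R(\theta)$ for every $\theta>0$, where
$$\Lambda_R(\theta)=\begin{cases}\dfrac\gamma r\displaystyle\int_0^Rae^{-ay}(e^{\theta\kappa y}-1)\,dy,&p=1,\\[3mm] \dfrac{\gamma\theta}{\Gamma(p+1)}\displaystyle\int_0^{aR}t^pe^{-t}\,dt,&p>1.\end{cases}$$
These functions are smooth. As $R\to\infty$, we have $\Lambda_R\to\Lambda$ and $\Lambda_R'\to\Lambda'$ on $(0,1/r)$. Since $p\ge1$, the function $\psi$ is bounded uniformly in $N$. Hence $M\mathbb E\psi^2\le C_1N$, with $C_1$ depending on $R$ and $\theta$.

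*Step 2: second moment.* Let $\nu=\sigma(\cdot\,|\,U)$ and
$$Y_\theta=\int e^{\theta NB_R}\,d\nu=\int\prod_\mu\big(1+\psi(x\cdot\xi^\mu)\big)\,\nu(dx).$$
Then $\mathbb EY_\theta=(1+\mathbb E\psi)^M$, and
$$\frac{\mathbb EY_\theta^2}{(\mathbb EY_\theta)^2}\le\iint\exp\Big(M\,\mathbb E\big[\psi(x\cdot\xi)\psi(x'\cdot\xi)\big]\Big)\,\nu(dx)\,\nu(dx').$$
Choose $q'<1$ with $I(q')>C+C_1$. By Cauchy–Schwarz, pairs with $x\cdot x'\ge q'$ contribute at most $e^{(C+C_1)N}P(q')$, which tends to zero.

For the other pairs, (B1) bounds the exponent by a constant times $MP\big(c\sqrt{2/(1+q')}\big)$. This tends to zero because $\alpha=I(c)$. Chebyshev's inequality now gives $Y_\theta/\mathbb EY_\theta\to1$. Thus, for every $\theta>0$,
$$N^{-1}\ln Y_\theta\to\Lambda_R(\theta)\quad\text{in probability.}$$

*Step 3: tilting.* We follow the usual Gärtner–Ellis argument (Dembo & Zeitouni, 1998). Let $s_R=\Lambda_R'(\theta)$. Under the measure $e^{\theta NB_R}\nu/Y_\theta$, the event $|B_R-s_R|>\varepsilon'$ has probability at most
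$$e^{-tN(s_R+\varepsilon')}\frac{Y_{\theta+t}}{Y_\theta}+e^{tN(s_R-\varepsilon')}\frac{Y_{\theta-t}}{Y_\theta}.$$
For small fixed $t>0$, this tends to zero in probability. With probability tending to one, therefore,
$$\nu(B_R\ge s_R-\varepsilon')\ge\tfrac12Y_\theta\,e^{-\theta N(s_R+\varepsilon')}.$$

Now take $\theta=\theta(u)$ and $s=\Lambda'(\theta)$. Given $\varepsilon\in(0,s)$, choose $R$ large and $\varepsilon'$ small. With probability tending to one,
$$\nu(B_R\ge s-\varepsilon)\ge e^{N[\Lambda(\theta)-\theta s-\varepsilon]}.\tag{B2}$$
By (5), $u+s=\lambda/\theta$, and so
$$\lambda\ln(u+s)+\Lambda(\theta)-\theta s=\Psi(u).\tag{B3}$$
Letting $\varepsilon\to0$ proves (a). Taking $U$ to be the whole sphere and $u=0$ proves (b) for $\phi=c$.

*Step 4: summing over targets.* Let $\phi>c$, $u=K(\phi)$ and $U_\mu=\{\phi^\mu\ge\phi\}$. For large $N$, pattern $\mu$ does not contribute to $B_R$ on $U_\mu$. Condition on $\xi^\mu$ and apply (B2) to the other $M-1$ patterns, with $U=U_\mu$.

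The failure probability is the same for every $\mu$ and tends to zero. By Markov's inequality, with probability tending to one, (B2) holds for at least $M/2$ of the caps.

If a state lies in $j\ge1$ caps and has $B_R\ge s-\varepsilon$, then $S\ge ju+s-\varepsilon$. Once $\lambda Nu\ge u+s$, Bernoulli's inequality gives
$$S^{\lambda N}\ge j\,(u+s-\varepsilon)^{\lambda N}.$$
The contributions of the caps can therefore be added:
$$Z\ge\tfrac12MP(\phi)\,e^{N[\Lambda(\theta)-\theta s-\varepsilon]}\,(u+s-\varepsilon)^{\lambda N}.$$
Since $MP(\phi)=e^{-Nw(\phi)+o(N)}$, identity (B3) proves (b). ∎

**Proof of Lemma 3.** Let $j(x)$ be the number of patterns with $\phi^\mu(x)\ge\phi$, and put
$$Y=\int\binom{j(x)}k\,d\sigma(x).$$
For $j\ge k$ and $\lambda N\ge k$, we have $\binom jk\le e^k(j/k)^{\lambda N}$. Since $S\ge jK(\phi)$,
$$Z\ge e^{-k}\,(kK(\phi))^{\lambda N}\,Y.$$
Also, $\mathbb EY=\binom MkP(\phi)^k=e^{-Nk\Delta+o(N)}$. It remains to show that $Y/\mathbb EY\to1$ in probability.

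For $k=1$, the variable $Y$ is deterministic. For $k\ge2$, let $P_2(x,x')$ denote the left side of (B1). Expand $Y^2$ over pairs of $k$-subsets of the patterns. Disjoint pairs contribute at most $(\mathbb EY)^2$, and at most $M^{2k-\ell}$ pairs share $\ell$ patterns. Hence
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le C_k\sum_{\ell=1}^k\iint\Big(\frac{P_2(x,x')}{MP(\phi)^2}\Big)^{\ell}\,d\sigma(x)\,d\sigma(x').$$

On $x\cdot x'\ge q$, use $P_2\le P(\phi)$. This region contributes at most $e^{N[k\Delta-I(q)]+o(N)}$, which tends to zero because $k\Delta<2\lambda=I(q)$.

On $x\cdot x'<q$, use (B1), together with $\phi\ge c$ and $I'\ge a$ on $[c,1)$. These give
$$\frac{P_2}{MP(\phi)^2}\le e^{N(\Delta-\Delta_0)+o(N)}\to0.$$
Chebyshev's inequality completes the proof. ∎
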